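\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hW}{\hat{W}}
\newcommand{\eo}{\varepsilon^{\circ}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Operator Shifting Bounds\\ for Model-based Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator shifting rescales the value function of an estimated Markov model in order to lower its mean square error. Tang, Ying and Zhu showed that, in the residual norm and under an explicit sample size condition, the second-order shifting factor is positive and at most $1+O(1/n)$, with $n$ the number of samples per state. We give a short, self-contained proof of their theorem. Both bounds come from one estimate, obtained by commuting the transition matrix with its resolvent. The proof needs a weaker hypothesis than the original, and its upper bound does not depend on the reward vector.
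\end{abstract}

\section{Introduction}

Policy evaluation in reinforcement learning asks for the expected discounted reward of a fixed policy. On a finite state space $\St$, the policy determines a transition matrix $P$ and a reward vector $b$. With discount factor $\gamma\in(0,1)$, its value function $v$ solves the Bellman equation
\begin{equation}
  Av=b,\qquad A=I-\gamma P .
\end{equation}
A model-based method forms sample estimates $\hat P$ and $\hat b$ and returns $\hat v=(I-\gamma\hat P)^{-1}\hat b$. Inversion is nonlinear, so unbiased inputs generally give a biased output.

Tang, Ying and Zhu \cite{TYZ} replace $\hat v$ by $\eo\hat v$, where the scalar $\eo$ is a second-order approximation to the best multiplier. Their main theorem \cite[Section~2.3]{TYZ} says that this correction is stable: once $n$ passes an explicit threshold, $\eo$ is positive and exceeds $1$ by at most $O(1/n)$. The purpose of this paper is to prove that theorem more simply.

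\paragraph{Contributions.}
The proof in \cite[Section~4.4]{TYZ} begins with two entrywise comparison lemmas and three norm inequalities for $A^{-1}$. For the upper bound it adds a cited estimate on the eigenvalues of a multinomial covariance matrix. For positivity it makes a separate $\ell_1$ argument, splitting the reward and each covariance matrix into a nonnegative and a nonpositive part. In comparison,
\begin{itemize}
\item we replace all of these steps by one bound on a weighted sum (Lemma~\ref{lem:key}), which is applied once to $b$ and once to the coordinate vectors, and
\item we obtain a stronger statement (Theorem~\ref{thm:main}), with a smaller sample size requirement and no reward-dependent factor in the upper bound.
\end{itemize}
The proof uses no result of \cite{TYZ} or of any other reference.

\paragraph{Related work.}
Operator shifting is a matrix analogue of James--Stein shrinkage \cite{JS}. Etter and Ying introduced it for elliptic systems \cite{EY1}, and then treated nonsymmetric systems with symmetrically distributed noise and an isotropic right-hand side \cite{EY2}. Second-order formulas for the bias and variance of $\hat v$ appear earlier in the work of Mannor, Simester, Sun and Tsitsiklis \cite{MSST}.

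The closest work is \cite{TYZ}, which contains the only earlier proof of the theorem known to us. Three ideas are kept from it: cross terms between different rows vanish, the numerator of $\eo$ is bounded by H\"older's inequality, and the denominator is bounded by completing a square. We also use the standard fact that a stochastic matrix does not enlarge the range of a vector, which underlies the span seminorm of dynamic programming \cite{Put}. The new ingredient is Lemma~\ref{lem:key}, together with the observation that it controls both the numerator and the denominator.

\paragraph{Contents.}
Section~\ref{sec:setup} defines the shifting factor and states the bounds. Section~\ref{sec:practice} discusses the plug-in factor and an example. The complete proof is in Section~\ref{sec:proofs}. The appendix records an optional refinement.

\section{The Shifting Factor for Policy Evaluation}\label{sec:setup}

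\subsection{Problem setup.}
Let $p_i^\top$ be the $i$-th row of $P$, and let $e_i$ be the $i$-th coordinate vector. We use the multinomial model of \cite{TYZ}, written in terms of individual samples.
\begin{itemize}
\item[] \textbf{Assumption 1}: The states $J_{i,m}$, for $i\in\St$ and $1\le m\le n$, are independent, with $\mathbb{P}[J_{i,m}=j]=P_{ij}$. The $i$-th row of $\hat P$ is $\frac1n\sum_{m=1}^n e_{J_{i,m}}^\top$. The vector $\hat b$ is independent of $\hat P$, with mean $b\neq0$ and covariance matrix $\Sigma$.
\end{itemize}
The matrix $\Sigma$ need not be diagonal. The relative error of the estimated operator is
\begin{equation}\label{eq:Y}
  \hY=\gamma(\hat P-P)A^{-1},
\end{equation}
so that $A\hat v=(I-\hY)^{-1}\hat b$. The mean square residual $\E\|b-\varepsilon A\hat v\|_2^2$ is therefore smallest at
\begin{equation}\label{eq:opt}
  \varepsilon^*=\frac{\E\big[b^\top(I-\hY)^{-1}\hat b\big]}{\E\big\|(I-\hY)^{-1}\hat b\big\|_2^2}.
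\end{equation}

\subsection{Second-order approximation.}
Set
\[
  G=\E[\hY^\top\hY],\qquad C=\E[\hY^2],\qquad H=C+C^\top .
\]
Keeping the terms of degree at most two in $\hY$ in the numerator and in the denominator of \eqref{eq:opt} leads to the definition
\begin{equation}\label{eq:def}
  \eo=\frac{N}{D},\qquad
  \begin{aligned}
    N&=\|b\|_2^2+b^\top Cb=b^\top(I+H/2)\,b,\\
    D&=b^\top(I+G+H)\,b+\tr\big(\Sigma(I+G+H)\big).
  \end{aligned}
\end{equation}
This is the factor of \cite[Section~2.2]{TYZ} for the residual norm, which is the case $M=I$ there. Their theorem, like ours, concerns this quantity, so no truncation error enters the proof.

\subsection{Bounds for $\eo$.}
Let $p_M=\max_{i,j}P_{ij}$ and $b_M=\max_i|b_i|$, and put
\begin{equation}\label{eq:tau}
  \tau=\frac{p_M}{n}\,\frac{\gamma^2}{(1-\gamma)^2}>0,\qquad
  K=\frac{\sqrt{|\St|}\,b_M}{\|b\|_2}\ge1 .
\end{equation}

\begin{theorem}\label{thm:main}
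If $\tau K<\frac12$, then $D>0$ and
\[
  0<\eo\le 1+\tau .
\]
\end{theorem}

The proof is given in Section~\ref{sec:proofs}. In the notation \eqref{eq:tau}, the main theorem of \cite{TYZ} reads as follows.

\begin{corollary}[Tang, Ying and Zhu]\label{cor:TYZ}
If $\tau\big(\frac{1-\gamma}{\gamma}+K\big)^2\le\frac12$, then
\[
  0<\eo\le1+\tau\big((1-\gamma)+\gamma K\big)^2 .
\]
\end{corollary}

It follows at once from Theorem~\ref{thm:main}, because $K\ge1$ gives $K<\big(\frac{1-\gamma}{\gamma}+K\big)^2$ and $(1-\gamma)+\gamma K\ge1$.

\section{Practical consequences}\label{sec:practice}

\subsection{Plug-in factor.}
For fixed $n$ and $\gamma$, the factor $\eo$ is a deterministic function of $(P,b,\Sigma)$; Remark~\ref{rem:closed} makes it explicit. In computations it is evaluated at $(\hat P,\hat b,\tilde\Sigma)$, where $\tilde\Sigma$ is a positive semidefinite estimate of $\Sigma$. If $\hat b\ne0$, Theorem~\ref{thm:main} applies to this triple as well, with $\tau$ and $K$ computed from the data.

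\subsection{A two-state example.}\label{sec:example}
The upper bound cannot be lowered to $1$. Take
\[
  P=\begin{bmatrix}\gamma&1-\gamma\\0&1\end{bmatrix},\qquad
  b=\begin{bmatrix}2\\3\end{bmatrix},\qquad \Sigma=0,
\]
with $n$ large enough that $\tau K<\frac12$. Let $w=e_1-e_2$. Then $\hat P-P=\xi e_1w^\top$, where $\xi$ has mean zero and variance $\gamma(1-\gamma)/n$. Since $w^\top P=\gamma w^\top$, one has $\hY=\frac{\gamma\xi}{1-\gamma^2}\,e_1w^\top$. Hence
\[
  G=c\,ww^\top,\qquad C=c\,e_1w^\top,\qquad
  c=\frac{\gamma^3}{n(1-\gamma)(1+\gamma)^2}=\frac{\gamma(1-\gamma)}{(1+\gamma)^2}\,\tau,
\]
and
\begin{equation}\label{eq:example}
  \eo=\frac{13-2c}{13-3c}\ge1+\frac{c}{13}.
\end{equation}
An excess of order $1/n$ therefore does occur.

\section{Proofs}\label{sec:proofs}

\subsection{An estimate for $C$.}
The rows of $\hY$ are independent and have mean zero. Only the term $j=i$ survives in $C_{ik}=\sum_j\E[\hY_{ij}\hY_{jk}]$, so
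\begin{equation}\label{eq:diag}
  C_{ik}=\E[\hY_{ii}\hY_{ik}].
\end{equation}

\begin{lemma}\label{lem:key}
If the entries of a vector $x$ lie in an interval of length $L$, then $|(Cx)_i|\le\tau L$ for every $i$.
\end{lemma}

\begin{proof}
The matrix $Q=(1-\gamma)A^{-1}=(1-\gamma)\sum_{t\ge0}\gamma^tP^t$ is stochastic and commutes with $P$. Let $u=Qx$. By \eqref{eq:Y},
\[
  (\hY x)_i=\frac{\gamma}{1-\gamma}\cdot\frac1n\sum_{m=1}^n\big(u_{J_{i,m}}-(Pu)_i\big).
\]
The entry $\hY_{ii}$ is the case $x=e_i$, in which $u_j$ becomes $Q_{ji}$. The samples are independent and distributed as $J=J_{i,1}$, so \eqref{eq:diag} gives
\begin{equation}\label{eq:weighted}
\begin{aligned}
  (Cx)_i=\E\big[\hY_{ii}(\hY x)_i\big]
  &=\frac{\gamma^2}{n(1-\gamma)^2}\cov(Q_{Ji},u_J)\\
  &=\frac{\tau}{p_M}\sum_jP_{ij}Q_{ji}\,\big(u_j-(Pu)_i\big).
\end{aligned}
\end{equation}
Both $u_j$ and $(Pu)_i$ are convex combinations of the entries of $x$, so they differ by at most $L$. The weights $P_{ij}Q_{ji}$ are nonnegative, and their sum over $j$ is
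\[
  (PQ)_{ii}=(QP)_{ii}=\sum_jQ_{ij}P_{ji}\le p_M. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
\emph{The numerator.} Lemma~\ref{lem:key} with $x=b$ and $L=2b_M$, followed by $\|b\|_1\le\sqrt{|\St|}\,\|b\|_2$, gives
\[
  N\ge\|b\|_2^2-2\tau b_M\|b\|_1\ge(1-2\tau K)\|b\|_2^2>0 .
\]

\emph{The denominator.} Lemma~\ref{lem:key} with $x=e_i$ and $L=1$ gives $C_{ii}\le\tau$. Let $\hW$ be the diagonal matrix with entries $\hY_{ii}$. By \eqref{eq:diag}, $\E[\hW\hY]=C$, and $\E[\hW^2]$ is diagonal with entries $C_{ii}$. Thus, in the positive semidefinite order,
\[
  0\preceq\E\big[(\hY+\hW)^\top(\hY+\hW)\big]=G+H+\E[\hW^2]\preceq G+H+\tau I .
\]
So $I+G+H\succeq(1-\tau)I$, where $\tau\le\tau K<\frac12$. As $\Sigma\succeq0$, the trace term in \eqref{eq:def} is nonnegative, and $D\ge(1-\tau)\|b\|_2^2>0$.

\emph{The ratio.} Since $b^\top Gb$ and the trace term are nonnegative,
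\[
  2N=b^\top(I+H)\,b+\|b\|_2^2\le D+\|b\|_2^2 .
\]
Dividing by $2D$ yields
\[
  0<\eo\le\frac12+\frac1{2(1-\tau)}=1+\frac{\tau}{2(1-\tau)}\le1+\tau. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:closed}
The expectation-free formulas of \cite[Section~2.2]{TYZ} were not needed above, but they are quickly recovered. The $i$-th row of $\hat P$ has covariance $B_i=\frac1n(\diag(p_i)-p_ip_i^\top)$, so the $i$-th row of $\hY$ has covariance $V_i=\gamma^2A^{-\top}B_iA^{-1}$. Independence of the rows gives $\E[\hY^\top M\hY]=\sum_iM_{ii}V_i$ for any fixed matrix $M$, and in particular $G=\sum_iV_i$. Equation \eqref{eq:diag} reads $C=\sum_ie_ie_i^\top V_i$.
\end{remark}

\begin{thebibliography}{9}
\bibitem{EY1} P.~A. Etter and L.~Ying, \emph{Operator shifting for noisy elliptic systems}, arXiv:2010.09656, 2020.
\bibitem{EY2} P.~A. Etter and L.~Ying, \emph{Operator shifting for general noisy matrix systems}, arXiv:2104.11294, 2021.
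\bibitem{JS} W.~James and C.~Stein, \emph{Estimation with quadratic loss}, Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol.~1, 361--379, 1961.
\bibitem{MSST} S.~Mannor, D.~Simester, P.~Sun and J.~N. Tsitsiklis, \emph{Bias and variance approximation in value function estimates}, Management Science, 53(2):308--322, 2007.
\bibitem{Put} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}, Wiley, 1994.
\bibitem{TYZ} X.~Tang, L.~Ying and Y.~Zhu, \emph{Operator shifting for model-based policy evaluation}, arXiv:2110.12658, 2021.
\end{thebibliography}

\appendix
\section{Dependence on the Discount Factor}

One power of $1/(1-\gamma)$ can be removed from the upper bound. The extra input is the classical fact that each column of a Green's function is largest on the diagonal, and we include its proof.

\begin{proposition}\label{prop:sharp}
If $\tau K<\frac12$, then $0<\eo\le1+(1-\gamma)\tau$.
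\end{proposition}

\begin{proof}
The vector $u=Qe_i$ is nonnegative and nonzero, and it satisfies $u=(1-\gamma)e_i+\gamma Pu$. For $j\ne i$ this gives $u_j\le\gamma\max_ku_k<\max_ku_k$, so the largest entry is $u_i$. Therefore, for every $j$,
\[
  u_j-(Pu)_i\le u_i-\gamma(Pu)_i=1-\gamma .
\]
The weights in \eqref{eq:weighted} are nonnegative with sum at most $p_M$, so $C_{ii}\le(1-\gamma)\tau$. The last two steps in the proof of Theorem~\ref{thm:main} now hold with $(1-\gamma)\tau$ in place of $\tau$, and the first step is unchanged.
\end{proof}

\begin{remark}
For $\gamma\ge\frac12$ one has $\gamma/(1+\gamma)^2\ge\frac29$, so \eqref{eq:example} gives $\eo\ge1+(1-\gamma)\tau/60$ in the example of Section~\ref{sec:example}. In this range, the dependence of Proposition~\ref{prop:sharp} on $n$ and $\gamma$ is therefore optimal up to an absolute constant.
\end{remark}

\end{document}
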